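# Residuals of Hierarchical Variational Inequalities with Composite Gradient Steps: Convergence without Boundedness and Exact Variation Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual $w(t)=z_t-Vz_t$ at the points $z_t=tVz_t+(1-t)Tz_t$ that underlie viscosity methods for hierarchical variational inequalities in Hilbert space. Here $T$ is nonexpansive and has a fixed point, and $V$ is a composition of $m\ge2$ convex gradient or proximal steps with normalized step sizes in $(0,2]$. If at most one step size equals $2$ and the points $z_t$ exist, then $w(t)$ converges strongly as $t\to0$, even when $z_t$ is unbounded. With two step sizes equal to $2$, this can fail. In the first case we show that $w$ has finite $p$-variation near $0$, and we determine the least $p$ that is valid in all Hilbert spaces. It is $m+1$ for $m$ proximal steps. For a projected gradient step of normalized size $\sigma$, it is given by $\sigma=4\cos^2(\pi/p)$.

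## 1. Introduction and Formulations

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $T,V:C\to C$ are nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. The hierarchical variational inequality problem (in short, HVIP) asks for $x^*\in\mathrm{Fix}(T)$ with

$$\langle (I-V)x^*,\,x-x^*\rangle\ge0,\quad\forall x\in\mathrm{Fix}(T).\tag{1.1}$$

We write $S$ for its solution set. Moudafi and Maingé [1] and Xu [2] approached (1.1) through the mappings

$$W_t=tV+(1-t)T,\quad 0\le t\le1.\tag{1.2}$$

To solve a further variational inequality over $S$, Ceng, Ansari, and Wen [3] introduced the net

$$x_{s,t}=P_C\big[s\gamma f(x_{s,t})+(I-s\mu F)W_tx_{s,t}\big],\quad s,t\in(0,1).\tag{1.3}$$

In (1.3), $f:C\to H$ is $L$-Lipschitzian, $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $0\le\gamma L<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. They proved that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists in norm if $\mathrm{Fix}(W_t)\neq\emptyset$ for $0<t<1$ and

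$$\emptyset\ne S\subset\{z:\text{ there are }z_t\in\mathrm{Fix}(W_t)\text{ with }z_t\to z\text{ as }t\to0\}.\tag{A}$$

Assumption (A) presupposes convergent curves of fixed points. We ask what still converges when it is dropped, so that the sets $\mathrm{Fix}(W_t)$ are free to oscillate or to escape to infinity.

There is a natural candidate. Put $E=\{t\in(0,1]:\mathrm{Fix}(W_t)\ne\emptyset\}$. For $t\in E$, the *residual*

$$w(t)=(I-V)z,\quad z\in\mathrm{Fix}(W_t),\tag{1.4}$$

does not depend on the choice of $z$ (Lemma 2.2). It equals $\frac{1-t}{t}(Tz-z)$, so it plays the role of a multiplier for the constraint $x\in\mathrm{Fix}(T)$. By [3, Remark 3.6], it vanishes identically if $T$ and $V$ have a common fixed point. We measure its oscillation on a set $J\subset E$ by

$$\mathrm{Var}_p(w;J)=\sup\Big(\sum_{j=2}^n\|w(t_j)-w(t_{j-1})\|^p\Big)^{1/p},$$

where the supremum is over all $t_1<\dots<t_n$ in $J$.

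Let $m\ge2$ and $\sigma=(\sigma_1,\dots,\sigma_m)\in(0,2]^m$. We write $V\in\mathcal V(\sigma)$ if

$$V=(I-\nabla\phi_m)\cdots(I-\nabla\phi_1)\quad\text{on }C,\tag{1.5}$$

where each $\phi_k:H\to\mathbb R$ is convex with a $\sigma_k$-Lipschitzian gradient. Projections and proximal mappings are factors with $\sigma_k=1$, and the corresponding reflections are factors with $\sigma_k=2$. We call $\sigma$ *admissible* if at most one $\sigma_k$ equals $2$. In that case the function

$$\Theta(\vartheta)=\vartheta+\sum_{k=1}^m\arg\big((2-\sigma_k)\cos\vartheta+i\sigma_k\sin\vartheta\big),\quad 0<\vartheta\le\frac\pi2,\tag{1.6}$$

is continuous and strictly increasing, with $\Theta(0+)\le\pi/2$ and $\Theta(\pi/2)>\pi$. Hence there is a unique $p=p(\sigma)\in(2,\infty)$ such that

$$\Theta(\pi/p)=\pi.\tag{1.7}$$

*Example 1.1.* For a composition of $m$ proximal mappings, $\Theta(\vartheta)=(m+1)\vartheta$, and so $p=m+1$.

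The model problem of [3, Example 1.1] uses $V=P_C(I-\lambda\nabla g_1)$, where $g_1$ is convex with an $L_1$-Lipschitzian gradient and $0<\lambda L_1\le2$. Here $\sigma=(\lambda L_1,1)$. If $\sigma_1=4\cos^2\vartheta$, the first complex number in (1.6) is $2\cos\vartheta\,e^{i(\pi-2\vartheta)}$, so $\Theta(\vartheta)=\pi$. Therefore

$$\lambda L_1=4\cos^2(\pi/p).\tag{1.8}$$

The usual step $\lambda=1/L_1$ gives $p=3$, and the largest step $\lambda=2/L_1$ gives $p=4$.

In this paper we prove that, for admissible $\sigma$ and $V\in\mathcal V(\sigma)$, the residual has finite $p(\sigma)$-variation near $0$ and hence converges strongly (Theorem 3.2). No boundedness is assumed, and $S$ may be empty. In infinite dimension the exponent cannot be lowered (Theorem 3.5). For every nonadmissible $\sigma$, convergence itself can fail (Theorem 3.6).

For a fixed weight $t$, the uniqueness of the residual is a known duality fact; see Wang and Bauschke [4, Theorem 3.3] for averages of resolvents. For constant $V$, Halpern's argument [5] gives finite quadratic variation of $z_t$, and this underlies Kohlenbach's rate of metastability [6]. Kohlenbach and Pinto [7] obtained such rates for contractive $V$. A telescoping argument also gives the exponent $2$ for a single gradient step. For compositions there is no evident potential to telescope; compare the theorem of Baillon, Combettes, and Cominetti [8] that cycles of three or more projections have no variational characterization. We know of no earlier convergence theorem for $w$ along unbounded $z_t$ for such compositions, nor of a variation bound for them.

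Several of our tools have a history. Averaging convexity inequalities against a positive kernel and then taking Fourier transforms is the multiplier idea of Zames and Falb [9]. Lemma 2.3 is related to the fact that products of orthogonal projections have their numerical range in a Stolz domain [10, 11]. Condition (2.5) below resembles the cone condition for vertical curves in the Heisenberg group [12]. The lower bound uses screw curves as in von Neumann and Schoenberg [13], together with Afriat's maximum of affine functions [14].

## 2. Preliminaries

We put $B=I-V$. The Hermitian product on $\mathbb C^n$, linear in its first argument, is written $(\cdot|\cdot)$. The letter $c$ denotes positive constants that depend only on $\sigma$ and may change from line to line. We shall use the classical formula

$$\int_0^\infty(1-e^{-ir\xi})\frac{dr}{r^{1+\beta}}=K_\beta\,\xi^\beta e^{i\pi\beta/2},\quad K_\beta=\frac{\Gamma(1-\beta)}\beta,\quad \xi>0,\ 0<\beta<1.\tag{2.1}$$

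**Lemma 2.1** (see [15, Theorem 18.15 and Proposition 12.30]).

(a) *If $\phi:H\to\mathbb R$ is convex with a $\varsigma$-Lipschitzian gradient, then for all $x,y\in H$,*

$$\frac1{2\varsigma}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\le\frac\varsigma2\|x-y\|^2.\tag{2.2}$$

*If $\varsigma\le2$, then $I-\nabla\phi$ is nonexpansive.*

(b) *If $\psi$ is proper, lower semicontinuous, and convex, then $\mathrm{prox}_\psi=I-\nabla\phi$, where the Moreau envelope $\phi$ of $\psi$ is convex with a $1$-Lipschitzian gradient.*

**Lemma 2.2.** *For all $x,y\in C$,*

$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2.\tag{2.3}$$

*For $t\in E$, the mapping $B$ is constant on $\mathrm{Fix}(W_t)$. If $0\le r<t\le1$, $z_r\in\mathrm{Fix}(W_r)$, and $z_t\in\mathrm{Fix}(W_t)$, then*

$$\langle Bz_t,\,z_r-z_t\rangle\ge0.\tag{2.4}$$

*Proof.* Inequality (2.3) restates that $V$ is nonexpansive. Since $I-T$ is monotone, any $z,z'\in\mathrm{Fix}(W_t)$ satisfy

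$$0=\langle(I-W_t)z-(I-W_t)z',z-z'\rangle\ge\tfrac t2\|Bz-Bz'\|^2.$$

For $t=1$, (2.4) is trivial. For $t<1$ we have $(I-W_r)z_t=-\frac{t-r}{1-t}Bz_t$, and (2.4) follows from the monotonicity of $I-W_r$. □

Let $M$ be the $m\times m$ matrix with $M_{kk}=1/\sigma_k$, $M_{kl}=1$ for $l<k$, and $M_{kl}=0$ for $l>k$. It acts on $H^m$ in the usual way.

**Lemma 2.3.** *Let $\sigma$ be admissible and $\theta=\pi/p(\sigma)$. Then*

(a) *$M+M^{\mathsf T}$ is positive definite;*

(b) *$\mathrm{Re}\big(e^{i\theta}(Mv|v)\big)\ge0$ for all $v\in\mathbb C^m$;*

(c) *there is $v\in\mathbb C^m$ with $(Mv|v)=ie^{-i\theta}$ and $v_1+\dots+v_m\ne0$.*

*Proof.* Consider the Hermitian matrices $N(\vartheta)=e^{i\vartheta}M+e^{-i\vartheta}M^{\mathsf T}$. Write $\Sigma_0=0$ and $\Sigma_k=v_1+\dots+v_k$. Then

$$(N(0)v|v)=\sum_k(2/\sigma_k-1)|v_k|^2+|\Sigma_m|^2,$$

and admissibility gives (a).

For $0<\vartheta\le\pi/2$, put

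$$\omega=e^{i\vartheta},\qquad d_k=\frac{2\cos\vartheta}{\sigma_k}-\bar\omega\ne0,\qquad u_k=(\omega-\bar\omega)\Sigma_k+\bar\omega\Sigma_m.$$

We have $(N(\vartheta)v)_k=d_k\Sigma_k-\bar d_k\Sigma_{k-1}+\bar\omega\Sigma_m$ and $d_k-\bar d_k=\omega-\bar\omega$. Hence

$$(\omega-\bar\omega)(N(\vartheta)v)_k=d_ku_k-\bar d_ku_{k-1}.$$

The map $v\mapsto(u_0,\dots,u_m)$ is a linear bijection from $\mathbb C^m$ onto $\{u:u_m=\omega^2u_0\}$. Thus $N(\vartheta)$ is singular exactly when $\prod_k\bar d_k/d_k=\omega^2$, that is, when $\Theta(\vartheta)\in\pi\mathbb Z$. Moreover, a nonzero null vector has $u_0=\bar\omega\Sigma_m\ne0$.

Since $0<\Theta<\pi$ on $(0,\theta)$, continuity shows that $N$ is positive definite on $[0,\theta)$. So $N(\theta)$ is positive semidefinite, which is (b), and it is singular. For a nonzero null vector $v$ of $N(\theta)$, the number $(Mv|v)$ is a real multiple of $ie^{-i\theta}$. The multiple is positive by (a), and rescaling $v$ gives (c). □

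The next lemma is our substitute for a telescoping sum.

**Lemma 2.4.** *Let $\sigma$ be admissible and $p=p(\sigma)$. Suppose that $a_0,\dots,a_n\in H^m$ and $G_0,\dots,G_n\in\mathbb R$ satisfy*

$$\delta(j,l):=G_j-G_l-\langle a_l,M(a_l-a_j)\rangle\ge0,\quad 0\le j\le l\le n.\tag{2.5}$$

*Then*

$$\Big(\sum_{j=1}^n\|a_j-a_{j-1}\|^p\Big)^{2/p}\le c\big(\delta(0,n)+\|a_n-a_0\|^2\big).\tag{2.6}$$

*Proof.* Put $\alpha=2/p\in(0,1)$, so that $\pi\alpha/2=\theta$. By Lemma 2.3(a), there is $\nu>0$ with $\langle a,Ma\rangle\ge\nu\|a\|^2$ on $H^m$.

*Step 1: Normalization.* Replacing $a_j$ by $a_j-a_n$ and $G_j$ by $G_j-G_n+\langle a_n,M(a_j-a_n)\rangle$ leaves $\delta$ unchanged. So we may assume that $a_n=0$ and $G_n=0$. Then $G_j=\delta(j,n)\ge0$, and $\delta(0,j)\ge0$ gives

$$G_j+\nu\|a_j\|^2\le G_0+\|M\|\,\|a_0\|\,\|a_j\|.$$

Hence, with $R^2=c(\delta(0,n)+\|a_n-a_0\|^2)$,

$$0\le G_j\le R^2,\qquad\|a_j\|\le R.\tag{2.7}$$

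Among all subsequences of $(a_j)$, take those for which the sum of the $p$th powers of the increment norms is largest, and call this sum $X$. Choose a shortest one and relabel it $a_0,\dots,a_n$. Properties (2.5) and (2.7) persist, with the same $R$. It suffices to prove $X^\alpha\le cR^2$, and we may assume $X>R^p$.

Put $e_j=a_j-a_{j-1}$ and $\ell_j=\|e_j\|^p>0$. By maximality,

$$\|a_l-a_j\|^p\le\ell_{j+1}+\dots+\ell_l,\quad j<l.\tag{2.8}$$

Divide $[0,2X]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $2\ell_j$, with midpoints $x_j$. Put $x_0=-X$, $x_{n+1}=3X$, and $J=[-X,3X)$. Define step functions by $(a(x),G(x))=(a_j,G_j)$ on $[x_j,x_{j+1})$ and $(a(x),G(x))=(0,0)$ outside $J$.

*Step 2: A nonnegative form.* For compactly supported step functions $u,v:\mathbb R\to H^m$, let

$$Q(u,v)=\int_0^\infty\!\!\int_{\mathbb R}\big\langle u(x),M(v(x)-v(x-r))\big\rangle\,dx\,\frac{dr}{r^{1+\alpha}}.$$

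This converges absolutely, since the inner integral of the absolute value is $O(\min\{r,1\})$.

We claim that $Q(u,u)\ge0$. Expanding the finitely many values of $u$ in an orthonormal system of $H$ reduces the claim to $H=\mathbb R$. In that case Plancherel's theorem, (2.1), and Lemma 2.3(b) give

$$Q(u,u)=\frac{K_\alpha}\pi\int_0^\infty\xi^\alpha\,\mathrm{Re}\big(e^{i\theta}(M\hat u(\xi)|\hat u(\xi))\big)\,d\xi\ge0,\tag{2.9}$$

where $\hat u(\xi)=\int u(x)e^{-ix\xi}dx$. Fubini's theorem applies because $\hat u(\xi)=O(1/(1+|\xi|))$.

By (2.5), the inequality

$$\langle a(x),M(a(x)-a(x-r))\rangle\le G(x-r)-G(x)$$

holds if both $x$ and $x-r$ lie in $J$. It is trivial if neither does. The remaining $x$ form a set of measure $2\min\{r,4X\}$, on which it holds up to an error $cR^2$, by (2.7). Its right side has integral zero over $\mathbb R$. Therefore

$$Q(a,a)\le cR^2X^{1-\alpha}.\tag{2.10}$$

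*Step 3: A lower bound for $Q(a,a)$.* The form is degenerate, so we test it against a function concentrated near the jumps of $a$. For $0<\varepsilon\le1/2$, put $J_j=(x_j,x_j+\varepsilon\ell_j)$ and $u=\sum_je_j\mathbf 1_{J_j}$. Then

$$Q(u,a)+Q(a,u)=\sum_j\int_{J_j}\big\langle e_j,\,MD_-(x)+M^{\mathsf T}D_+(x)\big\rangle\,dx,\tag{2.11}$$

where $D_\pm(x)=\int_0^\infty(a(x)-a(x\pm r))\,r^{-1-\alpha}dr$.

Fix $x\in J_j$. For $r<\ell_j/2$ we have $a(x+r)=a(x)$, while $a(x)-a(x-r)$ equals $e_j$ if $r>x-x_j$ and $0$ otherwise. For $r\ge\ell_j/2$ we claim that

$$\|a(x)-a(x\pm r)\|^p\le3r.$$

Suppose first that $x\pm r\in J$. If a jump point $x_l\ne x_j$ lies between $x$ and $x\pm r$, then so does half of $I_l$. Thus (2.8) gives the bound $r+\ell_j\le3r$. If instead $x\pm r\notin J$, then $r\ge X>R^p$, and (2.7) applies.

Since $\|e_j\|=\ell_j^{1/p}$ and $\alpha=2/p$, integration in $r$ gives

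$$\big\|D_-(x)-\alpha^{-1}(x-x_j)^{-\alpha}e_j\big\|+\|D_+(x)\|\le c\,\ell_j^{-1/p},$$

with $c$ independent of $\varepsilon$. Each integrand in (2.11) is therefore at least $\nu\alpha^{-1}\varepsilon^{-\alpha}-c$. Fix $\varepsilon=\varepsilon(\sigma)$ so that this is at least $1$. Then $Q(u,a)+Q(a,u)\ge\varepsilon X$.

The inner product in $Q(u,u)$ vanishes if $x$ and $x-r$ lie in the same $J_j$. Otherwise it is at most $2\|M\|(\|u(x)\|^2+\|u(x-r)\|^2)$. Hence

$$Q(u,u)\le c\sum_j\|e_j\|^2\int_{J_j}\int_{\mathbb R\setminus J_j}\frac{dy\,dx}{|x-y|^{1+\alpha}}\le c\sum_j\ell_j^\alpha\ell_j^{1-\alpha}=cX.$$

For $\lambda>0$, the nonnegativity of the form now yields

$$0\le Q(a-\lambda u,a-\lambda u)\le Q(a,a)-\lambda\varepsilon X+c\lambda^2X.$$

Taking $\lambda=\varepsilon/(2c)$, we obtain $X\le cQ(a,a)$. Together with (2.10), this gives $X^\alpha\le cR^2$. □

## 3. Variation Estimates and Convergence Results

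We begin with two cases in which compactness suffices and $V$ may be any nonexpansive mapping. The argument for the first is standard.

**Proposition 3.1.** *Let $z_t\in\mathrm{Fix}(W_t)$ for $0<t<1$.*

(a) *If $z_t$ stays bounded as $t\to0$, then $S\ne\emptyset$ and $w(t)\to Bq$ in norm for every $q\in S$.*

(b) *If $\dim H<\infty$, then $w(t)$ converges as $t\to0$.*

*Proof.* (a) By [2, Proposition 3.1], $S$ is nonempty and contains all weak limit points of $z_t$ as $t\to0$. Let $q\in S$. By (2.3), and by (2.4) with $r=0$,

$$\tfrac12\|w(t)-Bq\|^2\le\langle Bq,q-z_t\rangle.$$

The upper limit of the right side is nonpositive by (1.1).

(b) Fix $q\in\mathrm{Fix}(T)$. For $0<r<t<1$, Lemma 2.2 gives

$$\tfrac12\|w(r)-w(t)\|^2+\langle w(t),z_r-z_t\rangle\le\langle w(r),z_r-z_t\rangle\le\langle w(r),q-z_t\rangle,$$

and both terms on the left are nonnegative. So, for each fixed $t$, both $w(r)$ and $\langle w(t),z_r\rangle$ stay bounded as $r\to0$. Let $P$ be the orthogonal projection onto the span of the values of $w$. Since this span is finite dimensional, $Pz_r$ stays bounded too.

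Let $(u,y)$ and $(u',y')$ be cluster points of $(w(r),Pz_r)$ as $r\to0$. Letting first $r$ and then $t$ tend to $0$ in (2.4), along suitable sequences, we get $\langle u,y'-y\rangle\ge0$ and $\langle u',y-y'\rangle\ge0$. By (2.3), $\frac12\|u-u'\|^2\le\langle u-u',y-y'\rangle\le0$. □

Our main theorem needs neither kind of compactness.

**Theorem 3.2.** *Let $\sigma$ be admissible, $p=p(\sigma)$, and $V\in\mathcal V(\sigma)$. Let $T:C\to C$ be nonexpansive, $q\in\mathrm{Fix}(T)$, $b\in E$, and $z\in\mathrm{Fix}(W_b)$. Then*

$$\mathrm{Var}_p\big(w;E\cap(0,b]\big)^2\le c\,\|q-z\|\big(\|q-z\|+\|w(b)\|\big),\tag{3.1}$$

*where $c$ depends only on $\sigma$. In particular, if $\inf E=0$, then $w(t)$ converges in norm as $t\to0$ in $E$. If $\mathrm{Fix}(V)\ne\emptyset$, then*

$$\mathrm{Var}_p(w;E)\le c\,\mathrm{dist}\big(\mathrm{Fix}(T),\mathrm{Fix}(V)\big).\tag{3.2}$$

*Proof.* For $x\in C$, put $y^0=x$, $a^k=\nabla\phi_k(y^{k-1})$, and $y^k=y^{k-1}-a^k$ for $1\le k\le m$. Then $Bx=\sum_ka^k$. Define

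$$a(x)=(a^1,\dots,a^m),\qquad G(x)=\sum_{k=1}^m\Big(\phi_k(y^{k-1})-\frac{\|a^k\|^2}{2\sigma_k}\Big).$$

Use tildes for the quantities attached to a second point $\tilde x\in C$, and set

$$\Delta(x,\tilde x)=\sum_{k=1}^m\Big(\phi_k(y^{k-1})-\phi_k(\tilde y^{k-1})-\langle\tilde a^k,y^{k-1}-\tilde y^{k-1}\rangle-\frac{\|a^k-\tilde a^k\|^2}{2\sigma_k}\Big).$$

All factors in (1.5) are nonexpansive, so Lemma 2.1(a) gives

$$0\le\Delta(x,\tilde x)\le m\|x-\tilde x\|^2,\qquad\|a(x)-a(\tilde x)\|^2\le4m\|x-\tilde x\|^2.\tag{3.3}$$

We substitute into $\Delta$ the identities

$$y^{k-1}-\tilde y^{k-1}=x-\tilde x-\sum_{l<k}(a^l-\tilde a^l),\qquad\|a^k-\tilde a^k\|^2=\|a^k\|^2-\|\tilde a^k\|^2-2\langle\tilde a^k,a^k-\tilde a^k\rangle.$$

The result is

$$G(x)-G(\tilde x)-\big\langle a(\tilde x),M(a(\tilde x)-a(x))\big\rangle=\Delta(x,\tilde x)+\langle B\tilde x,x-\tilde x\rangle.\tag{3.4}$$

Now let $t_1<\dots<t_n=b$ lie in $E$, and put $t_0=0$. Choose $z_j\in\mathrm{Fix}(W_{t_j})$ with $z_0=q$ and $z_n=z$. By (2.4), (3.3), and (3.4), the vectors $a_j=a(z_j)$ and the numbers $G_j=G(z_j)$ satisfy (2.5), and

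$$\delta(0,n)+\|a_n-a_0\|^2\le5m\|q-z\|^2+\|w(b)\|\,\|q-z\|.$$

Since $\|Bz_j-Bz_{j-1}\|\le\sqrt m\,\|a_j-a_{j-1}\|$, Lemma 2.4 proves (3.1).

If $w$ were not Cauchy at $0$, it would have increments of some fixed size on infinitely many disjoint intervals, contrary to (3.1). For (3.2), take $b=1$, note that $w(1)=0$, and pass to the infimum over $q$ and $z$. □

**Corollary 3.3.** *Let $\sigma$ be admissible, $p=p(\sigma)$, and $V\in\mathcal V(\sigma)$. Assume that $\mathrm{Fix}(W_t)\ne\emptyset$ for $0\le t<1$, and let $x_{s,t}$ be the net (1.3). Then the limits*

$$x_t=\lim_{s\to0}x_{s,t}\qquad\text{and}\qquad\lim_{t\to0}(x_t-Vx_t)=\lim_{t\to0}\frac{Tx_t-x_t}{t}$$

*exist in norm. If $V$ is also a contraction with constant $L_0<1$, then*

$$\mathrm{Var}_p\big(x_t;(0,1)\big)\le\frac{c}{1-L_0}\,\mathrm{dist}\big(\mathrm{Fix}(T),\mathrm{Fix}(V)\big).$$

*Proof.* By [3, Theorem 3.5], applied with both nonexpansive mappings equal to $W_t$, the net $x_{s,t}$ converges in norm to a point $x_t\in\mathrm{Fix}(W_t)$ as $s\to0$. Thus $x_t-Vx_t=w(t)$ and $(Tx_t-x_t)/t=w(t)/(1-t)$. In the contractive case, $(1-L_0)\|x_t-x_r\|\le\|w(t)-w(r)\|$. Now apply Theorem 3.2. □

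*Remark 3.4.* The mapping $T$ enters the proof of Theorem 3.2 only through (2.4). So the same estimate holds for the increments of $Bz_j$ whenever $z_j=P_{C_j}Vz_j$ for nested closed convex sets $C_0\subset\dots\subset C_n\subset C$. If $V$ is a product of $m$ projections, then $z_j$ starts a cycle for $m+1$ sets, and the exponent equals the number of sets.

We next show that every $\ell^p$ sequence is, up to a constant factor, dominated by successive increments of a residual.

**Theorem 3.5.** *Let $\sigma$ be admissible and $p=p(\sigma)$. There are a separable Hilbert space $H$, a bounded closed convex set $C\subset H$, a mapping $V\in\mathcal V(\sigma)$, and $c_0>0$ with the following property. Whenever $\varepsilon_j>0$ and $\sum_j\varepsilon_j^p\le1$, there are a convex function $g_0$ with a $1$-Lipschitzian gradient and numbers $t_j\downarrow0$ such that, for $T=P_C(I-\nabla g_0)$,*

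$$\|w(t_j)-w(t_{j+1})\|\ge c_0\varepsilon_j,\quad\forall j\ge1.\tag{3.5}$$

*In particular, for a suitable $T$, the residual has infinite $p'$-variation near $0$ for every $p'<p$. If $\sigma=(\sigma_1,1)$, one can take $V=P_C(I-\nabla g_1)$, where $g_1$ is a convex quadratic function with a $\sigma_1$-Lipschitzian gradient.*

*Proof.* Put $\alpha=2/p$ and $\theta=\pi/p$, and take $v$ from Lemma 2.3(c).

*Step 1: A family of mappings of $\mathbb C^2$.* For small $\rho>0$, let $\Pi_k(\rho)$ be the orthogonal projection of $\mathbb C^2$ onto the complex line spanned by $n_k=(\rho\,\overline{(Mv)_k},\,1)$. Start from $y^0=e:=(1,0)$, and put $a^k=\sigma_k\Pi_k(\rho)y^{k-1}$ and $y^k=y^{k-1}-a^k$. Then

$$a^k=(\rho v_k+O(\rho^2))\,n_k.$$

Indeed, $\|n_k\|^2=1+O(\rho^2)$, and if the formula holds for the indices below $k$, then

$$(y^{k-1}|n_k)=\rho(Mv)_k-\rho\sum_{l<k}v_l+O(\rho^2)=\rho v_k/\sigma_k+O(\rho^2).$$

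Hence $b_\rho:=e-y^m=\sum_ka^k$ satisfies, for small $\rho$,

$$(e|b_\rho)=ie^{-i\theta}\rho^2+O(\rho^3),\qquad\|b_\rho\|\ge c\rho.\tag{3.6}$$

The second estimate uses $\sum_kv_k\neq0$.

*Step 2: The mapping $V$.* Fix $\beta$ with $\alpha<\beta<\min\{1,3\alpha/2\}$. For a small $\rho_0>0$ and $\xi\ge1$, let

$$\rho(\xi)=\rho_0\xi^{\alpha-\beta},\qquad d\Lambda(\xi)=\rho(\xi)^{-2}\big(\xi^{-1-\alpha}+\xi^{-1-\beta}\big)d\xi.$$

The measure $\Lambda$ is finite because $2\beta<3\alpha$. Regard $H=L^2([1,\infty),\Lambda;\mathbb C^2)$ as a real Hilbert space. Let $\Pi_k$ act on it pointwise by $\Pi_k(\rho(\xi))$, put $\phi_k(y)=\frac{\sigma_k}2\|\Pi_ky\|^2$, and define the linear mapping $V$ by (1.5).

For $x\in\mathbb R$, let $\zeta_x(\xi)=(e^{ix\xi},0)$. Then $(B\zeta_x)(\xi)=e^{ix\xi}b_{\rho(\xi)}$. For $0<r\le1$, (3.6) gives

$$\begin{aligned}\langle B\zeta_x,\zeta_{x-r}-\zeta_x\rangle&=\mathrm{Re}\int_1^\infty(e^{-ir\xi}-1)\big(ie^{-i\theta}+O(\rho(\xi))\big)\big(\xi^{-1-\alpha}+\xi^{-1-\beta}\big)d\xi\\&=K_\alpha r^\alpha\sin\Big(\frac{\pi\alpha}2-\theta\Big)+K_\beta r^\beta\sin\Big(\frac{\pi\beta}2-\theta\Big)+O(\rho_0r^\beta)+O(r).\end{aligned}$$

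The main terms come from (2.1), with the two variables exchanged. The first error term uses $\rho(\xi)\xi^{-1-\alpha}=\rho_0\xi^{-1-\beta}$, and the second accounts for $0<\xi<1$. The implied constants do not depend on $\rho_0$.

The first sine is zero and the second is positive. We can therefore fix $\rho_0$, and then $r_0\in(0,1]$, so that

$$\langle B\zeta_x,\zeta_{x-r}-\zeta_x\rangle\ge cr^\beta,\quad0<r\le r_0.\tag{3.7}$$

For the same $r$, (3.6) also gives

$$\|B\zeta_x-B\zeta_{x-r}\|^2\ge c\int_{1/r}^{2/r}|1-e^{-ir\xi}|^2\xi^{-1-\alpha}d\xi\ge cr^{2/p}.\tag{3.8}$$

Multiplying all $\zeta_x$ by one constant, we may assume $\|\zeta_x\|=1$. Let $C$ be the closed ball of radius $2$ about $0$. Then $V(C)\subset C$, and each $\zeta_x$ is an interior point of $C$.

*Step 3: The projected gradient form.* If $\sigma=(\sigma_1,1)$, we pass to $H\times\mathbb R$ and set

$$C'=\{(y,h):\|y\|\le2,\ \|\Pi_2y\|\le h\le3\},\qquad g_1(y,h)=\phi_1(y)+5h.$$

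For $(y,h)\in C'$, the point $(y',h')=(I-\nabla g_1)(y,h)$ has $\|y'\|\le2$ and $h'\le-2$. Its projection onto $C'$ is $(y'-\Pi_2y',0)$. Indeed, this point lies in $C'$, and every $(\tilde y,\tilde h)\in C'$ satisfies

$$\langle\Pi_2y',\tilde y\rangle+h'\tilde h\le2\|\Pi_2\tilde y\|-2\tilde h\le0.$$

So $V'=P_{C'}(I-\nabla g_1)$ sends $(y,h)\in C'$ to $(Vy,0)$. The points $(\zeta_x,2)$ are interior to $C'$, and they satisfy (3.7) and (3.8) with $I-V'$ in place of $B$. In this case we continue with these data and drop the primes.

*Step 4: The mapping $T$.* Put $x_j=r_0\sum_{l\ge j}\varepsilon_l^p$, $z_j=\zeta_{x_j}$, and $w_j=Bz_j$. By (3.8), $\|w_j-w_{j+1}\|\ge c_0\varepsilon_j$. By (3.7), there are $\delta_j\in(0,1]$ such that

$$\langle w_j,z_l-z_j\rangle\ge2\delta_j,\quad\forall l>j.$$

For numbers $\lambda_j>0$, define

$$y_j=z_j+\lambda_jw_j,\qquad\psi_j(y)=\lambda_j\big(\delta_j-\langle w_j,y-z_j\rangle\big).$$

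Starting from $\lambda_0=1$, choose $\lambda_j<\lambda_{j-1}/2$ recursively, so small that

$$y_j\in C,\qquad\psi_j(y_j)>0,\qquad\psi_l(y_j)<0\ \text{ and }\ \psi_j(y_l)<\psi_l(y_l)\quad(1\le l<j).$$

This is possible because $z_j$ is interior to $C$, $\psi_l(z_j)<0$, and $\psi_l(y_l)>0$.

The function $\psi=\sup_j\psi_j$ is finite, convex, and Lipschitzian, and $\psi(y_j)=\psi_j(y_j)$. Thus $z_j-y_j=-\lambda_jw_j\in\partial\psi(y_j)$, which means that $y_j=\mathrm{prox}_\psi z_j$. Let $g_0$ be the Moreau envelope of $\psi$. By Lemma 2.1(b), $T=P_C(I-\nabla g_0)$ satisfies $Tz_j=z_j+\lambda_jw_j$. It has a fixed point by Browder's theorem, since $C$ is bounded.

As $Vz_j=z_j-w_j$, the point $z_j$ is fixed by $W_{t_j}$ for $t_j=\lambda_j/(1+\lambda_j)$. Hence $w(t_j)=w_j$, which proves (3.5). For the assertion about $p'<p$, take $\varepsilon_j^p$ proportional to $1/(j\log^2(j+1))$. □

Finally, we show that admissibility is necessary for convergence.

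**Theorem 3.6.** *Suppose that at least two entries of $\sigma$ equal $2$. On $C=H=\ell^2(\mathbb Z)\times\mathbb R$ there are an affine nonexpansive mapping $T$ and a linear mapping $V\in\mathcal V(\sigma)$ such that $S\neq\emptyset$ and $\mathrm{Fix}(W_t)\ne\emptyset$ for all $t\in[0,1]$, but $w(t)$ does not converge in norm as $t\to0$.*

*Proof.* Consider the self-adjoint involutions

$$R_1(y,h)=((y_{1-n})_n,h),\qquad R_2(y,h)=((y_{-n})_n,-h).$$

Each $R_k$ is a gradient step for the convex function $\frac12\langle(I-R_k)x,x\rangle$, whose gradient is $2$-Lipschitzian. Taking the other factors in (1.5) to be the identity, we see that

$$V(y,h)=R_2R_1(y,h)=((y_{n+1})_n,-h)$$

belongs to $\mathcal V(\sigma)$. It fixes $0$. Let $T=I-\nabla g_0$, where

$$g_0(y,h)=\frac14\sum_{n\le0}y_n^2+\frac12\sum_{n\ge1}4^{-n}(y_n+h-1)^2.$$

The Hessian form of $g_0$ is at most $\frac12\|y\|^2+\frac23h^2$, so $T$ is nonexpansive. The only minimizer of $g_0$ is $(0,1)$, and hence $S=\mathrm{Fix}(T)=\{(0,1)\}$.

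Let $0<t<1$ and $\lambda=t/(1-t)$. The fixed point equation for $W_t$ is $\nabla g_0(x)+\lambda Bx=0$. Its $y$-components are

$$\begin{aligned}\tfrac12y_n+\lambda(y_n-y_{n+1})&=0\quad(n\le0),\\4^{-n}(y_n+h-1)+\lambda(y_n-y_{n+1})&=0\quad(n\ge1).\end{aligned}$$

After summing the second line over $n\geq 1$, the $h$-component reduces to $y_1=2h$. With $\pi_n=\prod_{l\ge n}(1+4^{-l}/\lambda)^{-1}$, a solution is

$$h=\frac{1-\pi_1}{3-\pi_1},\qquad y_n=(1-h)(1-\pi_n)\ \ (n\ge1),\qquad y_n=\Big(\frac{2\lambda}{1+2\lambda}\Big)^{1-n}y_1\ \ (n\le0).$$

Here $0<h<1/3$, and $y$ decays geometrically in both directions. So $\mathrm{Fix}(W_t)\ne\emptyset$.

For $n\ge1$, the $n$th coordinate of $w(t)$ is

$$y_n-y_{n+1}=(1-h)\pi_n4^{-n}/\lambda.$$

Let $t_n$ correspond to $\lambda=4^{-n}$. Then the $n$th coordinate of $w(t_n)$ is at least $\frac23\prod_{l\ge0}(1+4^{-l})^{-1}>0$. If $w(t_n)$ converged in norm, these coordinates would tend to $0$. □

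*Remark 3.7.* Our results compare with earlier ones as follows.

(a) The convergence theorems [2, Theorem 3.2] and [3, Theorem 3.3] use (A). For $V\in\mathcal V(\sigma)$ with $\sigma$ admissible, Corollary 3.3 retains the strong convergence of the residual without (A), without $S\ne\emptyset$, and without any bound on $x_t$.

(b) For the same mappings, (3.2) is a quantitative form of the vanishing of $w$ that follows from [3, Remark 3.6]. It covers every step size in [3, Example 1.1] and allows the two sets of minimizers there to be disjoint. By Theorem 3.5, the exponent (1.8) is exact for mappings of that form.

(c) The metastability bounds of [7] require $V$ to be contractive. Estimate (3.2) instead uses the structure (1.5). It allows at most $(cD/\varepsilon)^p$ successive increments of $w$ of size $\varepsilon$ or more, where $D=\mathrm{dist}(\mathrm{Fix}(T),\mathrm{Fix}(V))$. When $V$ is also a contraction, Corollary 3.3 bounds the variation of the viscosity path itself, with an exponent independent of the contraction constant.

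(d) Firm nonexpansiveness of $V$ cannot replace admissibility. Passing from $V$ to the Douglas–Rachford mapping $\frac12(I+R_2R_1)$ in Theorem 3.6 only halves the residual and reparametrizes $t$. Thus a Douglas–Rachford step can have a divergent residual, while a projected gradient step with $\lambda L_1\le2$ cannot.

## References

[1] A. Moudafi and P.-E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[2] H.-K. Xu, "Viscosity method for hierarchical fixed point approach to variational inequalities," *Taiwanese Journal of Mathematics*, vol. 14, no. 2, pp. 463–478, 2010.

[3] L.-C. Ceng, Q. H. Ansari, and C.-F. Wen, "Hybrid steepest descent viscosity method for triple hierarchical variational inequalities," *Abstract and Applied Analysis*, vol. 2012, Article ID 907105, 2012.

[4] X. Wang and H. H. Bauschke, "Compositions and averages of two resolvents: relative geometry of fixed points sets and a partial answer to a question by C. Byrne," arXiv:1003.4793, 2010.

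[5] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[6] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[7] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

[8] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *Journal of Functional Analysis*, vol. 262, pp. 400–408, 2012.

[9] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[10] B. Delyon and F. Delyon, "Generalization of von Neumann's spectral sets and integral representation of operators," *Bulletin de la Société Mathématique de France*, vol. 127, pp. 25–41, 1999.

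[11] C. Badea and D. Seifert, "Ritt operators and convergence in the method of alternating projections," arXiv:1510.04560, 2015.

[12] G. Antonelli and R. Young, "Area of Hölder curves and coarea formula on the Heisenberg group," arXiv:2605.15987, 2026.

[13] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Transactions of the American Mathematical Society*, vol. 50, pp. 226–251, 1941.

[14] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, pp. 67–77, 1967.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, Switzerland, 2017.
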